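# Word-Length Limits for System Identification and Predictive Control from Separately Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive controllers are often built from state and input records that were quantized one channel at a time. We study how well this can be done with the best possible quantizers, allowing unlimited memory and shared dither but no feedback. Consider a linear plant with $n$ states and $m$ inputs, driven by Gaussian excitation and by Gaussian process noise of known level $\sigma\le1$. From $T\ge n+m$ samples at $b\ge1$ bits per sample and channel, the minimax squared identification error over a compact uncertainty set has order

$$\frac{\sigma^2}{T}+\frac{\sigma^2\log_2(1/\sigma)}{bT}+4^{-bT/(n+m)}.$$

The lower bound for the middle term assumes that the set has an interior plant with two input directions that reach disjoint sets of channels. This holds if an actuator may be idle, if the plant may be decoupled, or if $m\ge n+2$. For $n,m\ge2$, the same expression is the minimax excess linear-quadratic cost, and unconstrained model predictive control (MPC) attains it. When an actuator may be idle, we also find the word-length needed for a given asymptotic efficiency, with the sharp leading constant. Single-input plants in open loop avoid the logarithm over a wide range of $T$ and $\sigma$.

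## I. Introduction

Identification is the first step in controlling an unknown plant, and in networked systems it must work from quantized data. For a known plant, the data-rate theorem [2] says how many bits stabilization requires. Much less is known about how many bits learning requires.

Ataei, Maity and Goswami [1] studied this question for a noise-free plant whose state and input coordinates pass through dithered quantizers of resolution $\epsilon\propto2^{-b}$. They found an $O(\epsilon^2)$ least-squares bias that persists with unlimited data, and carried it into a bound for MPC. Their analysis concerns one quantizer and one estimator. It leaves open how much of the loss is forced by the word-length.

Later work does not settle this. If one encoder sees both inputs and outputs, it can fit the model locally and very few bits suffice [3], [4]. For separately quantized variables, Hill and Slawski [5] analyze a particular one-bit regression scheme, whose inefficiency grows with the signal-to-noise ratio. Threshold design and stabilization from quantized data are treated in [6], [7]. Communication bounds are known for correlation estimation [8], [9], and for feature-distributed regression with noise bounded away from zero [10]. Closest in spirit to our converse is Cai and Wei [11], where an unknown variance costs a logarithmic factor in non-interactive estimation of a Gaussian mean. Here the variance is known, and the logarithm comes from uncertainty about the plant.

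This letter makes three contributions, for Gaussian experiments and quantizers without feedback.

(i) Under Assumptions 1 and 2 below, we determine the minimax identification error up to constants, simultaneously for all $b\ge1$, $T\ge n+m$ and $0\le\sigma\le1$. For $n,m\ge2$ we do the same for the control cost.

(ii) If an actuator may be idle, asymptotic efficiency $\eta$ takes $\eta\log_2\frac1\sigma+\frac12\log_2\frac1{1-\eta}$ bits per sample, up to an additive $O(\log\log(4/\sigma))$.

(iii) For single-input plants in open loop, one bit per sample attains the unquantized rate when $T$ and $\sigma^{-2}$ exceed a fixed power of $\ln(T/\sigma)$.

Section II formulates the problem. Section III treats identification and Section IV treats control. Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_i$ is a coordinate vector, and $d=n+m$. Positive constants $c,C$ depend only on the uncertainty set and the cost weights, and $f\asymp g$ means $cg\le f\le Cg$. The Hellinger distance is given by $d_H^2=\int(\sqrt p-\sqrt{p'})^2$. It dominates total variation.

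## II. Problem Statement

The data come from one trajectory of

$$x_{t+1}=Ax_t+Bu_t+\sigma w_t,\qquad u_t=Fx_t+Lv_t,\qquad x_0=0, \tag{1}$$

where $w_t\in\mathbb R^n$ and $v_t\in\mathbb R^m$ are independent standard Gaussian vectors. The level $\sigma\in[0,1]$ is known, and $\sigma=0$ gives the plant of [1]. The parameter $\vartheta=(A,B,F,L)$ is unknown and lies in a known set $\Theta$. Write $G=[A,B]$ and $z_t=(x_t,u_t)$. We call $\vartheta$ *open-loop* if $F=0$ and $L=I$.

**Assumption 1.** $\Theta$ is compact and has an open-loop interior point. At every point of $\Theta$, the pair $(A,B)$ is controllable, $A+BF$ is Schur stable, and $L$ is invertible.

This assumption is in force throughout. By compactness, $z_t$ is a uniformly exponentially stable filter of $(v,w)$, and its limiting covariance $\Sigma$ satisfies $cI\preceq\Sigma\preceq CI$. The Gaussian fourth-moment formula then gives

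$$\mathbb E\Big\|\frac1N\sum_{t<N}z_tz_t^\top-\Sigma\Big\|^2\le \frac CN. \tag{2}$$

There are $d$ *channels*. State channel $i$ records $(x_{1,i},\dots,x_{T,i})$, and input channel $j$ records $(u_{0,j},\dots,u_{T-1,j})$.

**Definition 1.** In a *$b$-bit scheme*, each channel sends $\lfloor bT\rfloor$ bits. These are an arbitrary measurable function of its own record and of a shared dither $\omega$, which is independent of $(v,w)$. A receiver maps the messages and $\omega$ to an estimate $\hat G$ or to a controller. All maps may depend on $\Theta,\sigma,b,T$.

The minimax error $\mathcal E_{\rm id}$ is the infimum of those $\delta$ for which some $b$-bit scheme has

$$\mathbb P_\vartheta\big(\min\{1,\|\hat G-G\|^2\}\le\delta\big)\ge\tfrac34\qquad\text{for all }\vartheta\in\Theta. \tag{3}$$

One lower bound needs a structural condition. For $q\in\mathbb R^m$, say that input channel $j$ *responds to* $q$ if $q_j\ne0$. State channel $i$ responds to $q$ if $e_i^\top A^tBq\ne0$ for some $t\ge0$.

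**Assumption 2.** At some open-loop interior point of $\Theta$, there are unit vectors $q,q'$ such that no channel responds to both.

### A. System Identification

Our multi-input upper bounds use subtractive dither [12] and bias-compensated least squares [13], applied to part of the record.

**Algorithm 1** (parameters $N\le T$ and $0<\epsilon\le1$).

1. For each of the first $N$ entries $y$ of each record, draw an independent shared dither $\Delta$, uniform on $[-\epsilon/2,\epsilon/2]$. Round $(y+\Delta)/\epsilon$ to an integer $k$.
2. Send the sign of $k$, the lowest $\lceil\log_2(1/\epsilon)\rceil$ bits of $|k|$, and the remaining quotient in unary. Pad or truncate the whole message to $\lfloor bT\rfloor$ bits.
3. Decode $\tilde y=\epsilon k-\Delta$. The receiver dithers the known $x_0$ itself.
4. With $\nu=\epsilon^2/12$, return
$$\hat G=\Big(\frac1N\sum_{t<N}\tilde x_{t+1}\tilde z_t^\top\Big)\hat\Sigma^{-1},\qquad \hat\Sigma=\frac1N\sum_{t<N}\tilde z_t\tilde z_t^\top-\nu I.$$

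**Lemma 1.** There are positive constants $C_0,N_0,\epsilon_0$ and $C_1\ge1$ such that the following hold whenever $N(\log_2(1/\epsilon)+C_0)\le bT$.

(a) If $N\ge N_0$, or if $N=d$ and $\epsilon\le\epsilon_0$, then $\|\hat G-G\|^2\le C(\sigma^2+\epsilon^2)/N$ with probability at least $3/4$.

(b) Fix $\epsilon$, and let $N\to\infty$ and $\vartheta_N\to\vartheta$. Under $\vartheta_N$, the vector $\sqrt N\operatorname{vec}(\hat G-G_N)$ converges to a centered Gaussian law that does not depend on the sequence. Its covariance is at most $(\sigma^2+C_1\epsilon^2)\,\Sigma^{-1}\otimes I_n$.

*Proof.* An entry $y$ uses at most $\log_2(1/\epsilon)+|y|+4$ bits. By (2) and Chebyshev's inequality, a large $C_0$ makes the probability of truncation at most $0.01/N$. We may therefore analyze the untruncated scheme.

The errors $\tilde y-y$ are i.i.d. uniform with variance $\nu$ and are independent of $(v,w)$ [12]. Put $E_t=\tilde z_t-z_t$, with state part $E^x_t$. Then

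$$N(\hat G-G)\hat\Sigma=\sigma\sum_{t<N}w_tz_t^\top+\sum_{t<N}\Big[\sigma w_tE_t^\top+(E^x_{t+1}-GE_t)\tilde z_t^\top+\nu G\Big]. \tag{4}$$

The first sum is a martingale with second moment at most $C\sigma^2N$. Given $(v,w)$, the terms of the second sum are centered and 1-dependent. That sum is therefore uncorrelated with the first and has second moment at most $C\epsilon^2N$. Likewise, $\hat\Sigma$ differs from $N^{-1}\sum z_tz_t^\top$ by at most $C\epsilon^2/N$ in mean square.

For (a), it remains to show that $\hat\Sigma\succeq cI$ with probability $0.9$. For $N\ge N_0$ this follows from (2).

For $N=d$, we first show that, with $w=0$, some input makes $z_0,\dots,z_{d-1}$ independent. The argument is from [14]. Suppose that $\mathcal V=\operatorname{span}(z_0,\dots,z_{t-1})$ contains $(x_t,u)$ for every $u$. Then $\mathcal V=\mathcal X\times\mathbb R^m$, where $\mathcal X$ contains $x_0,\dots,x_t$. Hence $A\mathcal X+\operatorname{im}B=G\mathcal V\subseteq\mathcal X$, and controllability gives $\mathcal V=\mathbb R^d$. So the rank can be raised at every step until it is $d$.

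It follows that $\det[z_0,\dots,z_{d-1}]$ is a nonzero polynomial in $(v,w)$, and so is nonzero almost surely. By continuity and compactness of $\Theta\times[0,1]$, the least singular value exceeds a uniform constant with probability $0.95$. A small $\epsilon_0$ completes (a).

For (b), use the same $(v,w,E)$ for $\vartheta_N$ and $\vartheta$. The moment calculations above show that the two right sides of (4) differ by $o(\sqrt N)$ in $L^2$. At $\vartheta$, the summands are quadratic in a stable filter of i.i.d. variables with all moments. Truncating the filter and applying the central limit theorem for finitely dependent sequences gives a Gaussian limit with covariance $\sigma^2\Sigma\otimes I_n+O(\epsilon^2)$. Finally, $\hat\Sigma\to\Sigma$ in probability. ∎

## III. Effects of the Word-Length on $(\hat A,\hat B)$

The converse introduces a weak coupling of unknown strength. To cancel it, the receiver needs certain digits of the coupled signal. The channels that carry this signal cannot tell which digits those are.

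Take the point in Assumption 2, and let $S$ be the set of channels that respond to $q$. There is a unit vector $g\in\mathbb R^n$ with

$$e_i^\top A^tg=0\qquad\text{for all $t\ge0$ and all state channels } i\in S. \tag{5}$$

Indeed, if $Bq=0$, any $g$ works. If $Bq'=0$, exchange $q$ and $q'$. Otherwise take $g\propto Bq'$. Note that $q\perp q'$, since their supports are disjoint. Define

$$B_{\beta,\tau}=B+g(\beta q+\tau q')^\top,$$

and fix $\beta_0>0$ so that $(A,B_{\beta,\tau},0,I)$ is interior to $\Theta$ for $|\beta|,|\tau|\le\beta_0$. Let $\mathbb P_{\beta,\tau}$ be the corresponding joint law of the messages and $\omega$.

**Lemma 2.** Let Assumption 2 hold and $\sigma>0$. For every $b$-bit scheme there is a function $\phi:(0,\infty)\to(0,1]$ such that, for $0<\beta\le\beta_0$, $|\tau|\le\beta_0$ and $r>0$,

$$d_H^2(\mathbb P_{\beta,\tau},\mathbb P_{\beta,0})\le\frac{\tau^2T}{4\sigma^2}\,\phi(\sigma/\beta), \tag{6}$$

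$$\frac12\ln\frac1{1-\phi(r)}\le\int_0^r\phi(s)\frac{ds}s\le|S|\,b\ln2+\frac12\ln(1+r^2). \tag{7}$$

*Proof.* Put $U_t=q^\top v_t$, $V_t=q'^\top v_t$ and $W_t=g^\top w_t$. Let $\xi$ consist of $\omega$ and the remaining orthogonal components $v^\perp,w^\perp$. Then $U,V,W\in\mathbb R^T$ and $\xi$ are independent. With $s=\sigma/\beta$ and $Y=U+sW+(\tau/\beta)V$, the plant reads

$$x_{t+1}=Ax_t+B(qU_t+q'V_t+v_t^\perp)+\sigma w_t^\perp+\beta gY_t.$$

By Assumption 2 and (5), the messages $M$ from $S$ are a function of $(U,\xi)$, and this function is the same for all $\beta$ and $\tau$. The other messages are a function of $(Y,V,\xi)$ that does not involve $\tau$. It thus suffices to compare the laws of $(Y,M,\xi,V)$.

Let $p_s$ be the density of $Y_s=U+sW$ given $(M,\xi)$. Its score is $\nabla\ln p_s(Y_s)=-\mathbb E[W\mid Y_s,M,\xi]/s$. Define

$$I_s=\mathbb E\|\nabla\ln p_s(Y_s)\|^2,\qquad \phi(s)=s^2I_s/T\in(0,1].$$

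Given $(M,\xi,V)$, the density of $Y$ is $p_s$ shifted by $a=\tau V/\beta$. By Cauchy–Schwarz,

$$\int\Big(\sqrt{p_s(y-a)}-\sqrt{p_s(y)}\Big)^2dy\le\frac14\int(a^\top\nabla\ln p_s)^2p_s\,dy.$$

The vector $V$ is standard Gaussian and independent of $(M,\xi)$. The right side therefore has expectation $\tau^2I_s/(4\beta^2)$, which is (6).

The bounds in (7) apply classical facts about Gaussian channels [15], [16]. De Bruijn's identity for differential entropy gives $\frac{d}{ds}h(Y_s\mid M,\xi)=sI_s=T\phi(s)/s$. Since $M$ takes at most $2^{|S|bT}$ values,

$$h(Y_s\mid M,\xi)\ge\tfrac T2\ln(2\pi e)-|S|bT\ln2,\qquad h(Y_r\mid M,\xi)\le\tfrac T2\ln\big(2\pi e(1+r^2)\big).$$

Integrating proves the upper bound.

For $s<r$, Stam's inequality gives $I_r\le\lambda^2I_s+(1-\lambda)^2T/(r^2-s^2)$ for all $\lambda\in[0,1]$. This form survives averaging over $(M,\xi)$. Optimizing $\lambda$ yields $\phi(s)\ge s^2/(s^2+D)$, where $D=r^2(1-\phi(r))/\phi(r)$. Integrating proves the lower bound. ∎

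Unquantized least squares has asymptotic covariance $\sigma^2\Sigma^{-1}\otimes I_n$, the Cramér–Rao bound. We measure efficiency against it.

**Definition 2.** A sequence of $b$-bit schemes has *efficiency $\eta$* if the following holds at every interior $\vartheta$. There is a centered law with covariance at most $\eta^{-1}\sigma^2\Sigma^{-1}\otimes I_n$ to which $\sqrt T\operatorname{vec}(\hat G-G_T)$ converges under every sequence $\vartheta_T=\vartheta+h/\sqrt T$. Let $b^\star(\eta,\sigma)$ be the infimum of the $b>0$ for which such schemes exist.

**Theorem 1 (large-data regime).** Suppose that $\Theta$ has an open-loop interior point with $Be_m=0$. Then, for all $0<\eta<1$ and $0<\sigma\le1$,

$$-C\le b^\star(\eta,\sigma)-\eta\log_2\frac1\sigma-\frac12\log_2\frac1{1-\eta}\le\frac12\log_2\log_2\frac2\sigma+C.$$

*Proof.* Controllability forces $m\ge2$. Assumption 2 holds with $q=e_m$, $q'=e_1$ and $|S|=1$. Take schemes of efficiency $\eta$, with functions $\phi_T$ from Lemma 2, and fix $0<\beta\le\beta_0$.

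Under $\tau=h/\sqrt T$, the statistic $\sqrt T\,g^\top(\hat B-B_{\beta,0})q'$ converges to the shift $\mu_h$ by $h$ of a centered law $\mu_0$. In open loop, $\Sigma$ is block diagonal with input block $I$. Hence $\mu_0$ has variance $\varsigma^2\le\sigma^2/\eta$.

Hellinger distance decreases under data processing and is lower semicontinuous under weak convergence. So Cauchy–Schwarz and (6) give, for $h>0$,

$$h=\int y\,d(\mu_h-\mu_0)\le\big(\varsigma+\sqrt{\varsigma^2+h^2}\big)\,d_H(\mu_h,\mu_0),\qquad d_H(\mu_h,\mu_0)\le\frac h{2\sigma}\liminf_T\sqrt{\phi_T(\sigma/\beta)}.$$

Letting $h\to0$ shows that $\liminf_T\phi_T(s)\ge\eta$ for every $s\ge\sigma/\beta_0$. Take $r=1/\beta_0$ in (7) and split the integral at $\sigma/\beta_0$. Apply the lower bound in (7) to the first part and Fatou's lemma to the second. This gives

$$\tfrac12\ln\tfrac1{1-\eta}+\eta\ln\tfrac1\sigma\le b\ln2+C.$$

For achievability, put $\delta=\min\{1-\eta,\,1/\log_2(2/\sigma)\}$ and $\alpha=\eta(1+\delta)\le1$. Run Algorithm 1 with $N=\lfloor\alpha T\rfloor$ and $\epsilon^2=\delta\sigma^2/C_1$. By Lemma 1(b), it has efficiency $\eta$ at word-length

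$$\alpha\big(\log_2\tfrac1\epsilon+C_0\big)\le\eta\log_2\tfrac1\sigma+\tfrac12\log_2\tfrac1\delta+C.$$

The claim follows from $1/\delta\le\log_2(2/\sigma)/(1-\eta)$. ∎

The main result covers all record lengths and noise levels at once. With $0\log_2(1/0)=0$, define

$$\rho_1=\frac{\sigma^2}T,\qquad\rho_2=\frac{\sigma^2\log_2(1/\sigma)}{bT},\qquad\rho_3=4^{-bT/d}.$$

**Theorem 2 (finite-data regime).** Under Assumptions 1 and 2, uniformly in $b\ge1$, $T\ge d$ and $0\le\sigma\le1$,

$$\mathcal E_{\rm id}\asymp\rho_1+\rho_2+\rho_3.$$

Without Assumption 2, the upper bound remains valid and $\mathcal E_{\rm id}\ge c(\rho_1+\rho_3)$.

*Proof.* **Step 1: upper bound.** Let $N_*=\min\{T,\lfloor bT/(\log_2(1/\sigma)+C_0)\rfloor\}$, with $N_*=0$ if $\sigma=0$. If $N_*\ge N_0$, use $N=N_*$ and $\epsilon=\sigma$. Lemma 1(a) gives squared error $C\sigma^2/N_*\le C(\rho_1+\rho_2)$.

If $N_*<N_0$, then $\sigma^2\le C(\rho_1+\rho_2)$. Use $N=d$ and $\epsilon=2^{C_0-bT/d}$, which gives squared error $C(\sigma^2+\rho_3)$. If this $\epsilon$ exceeds $\min\{1,\epsilon_0\}$, then $\rho_3\ge c$ and the bound is trivial.

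**Step 2: the terms $\rho_1$ and $\rho_2$.** We may assume $\sigma>0$. Suppose that two plants at distance $\tau\le1$ give data laws within total variation $1/4$. Then (3) fails for $\delta<\tau^2/4$, because the two success events would be disjoint and each would have probability at least $3/4$ under its own law.

In open loop, changing $B$ by a matrix of norm $\tau$ gives Kullback–Leibler divergence $\tau^2T/(2\sigma^2)$ between the unquantized trajectories. Taking $\tau^2=c\rho_1$ and using Pinsker's inequality proves $\mathcal E_{\rm id}\ge c\rho_1$.

Under Assumption 2, apply (7) with $r=1/\beta_0$. Since $b\ge1$, some $s\in[\sigma/\beta_0,1/\beta_0]$ has

$$\phi(s)\le\min\{1,\ Cb/\log_2(1/\sigma)\}.$$

Take $\beta=\sigma/s$ and $\tau^2=c(\rho_1+\rho_2)$. For small $c$ we have $\tau\le\beta_0$, and (6) gives $d_H\le1/4$. Hence $\mathcal E_{\rm id}\ge c(\rho_1+\rho_2)$.

**Step 3: the term $\rho_3$.** Choose an open-loop interior point with $\bar g=Be_m\ne0$, and let $z_t$ be its trajectory. For small $\theta\in\mathbb R^d$, set

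$$z_t^\theta=(I+e_d\theta^\top)^{-1}z_t,\qquad G_\theta=G+\bar g\theta^\top. \tag{8}$$

Then $G_\theta z_t^\theta=Gz_t$, and only the last coordinate of $z_t^\theta$ depends on $\theta$. Thus $z^\theta$ solves (1) with plant $G_\theta$ and with $[F,L]$ equal to the last $m$ rows of $(I+e_d\theta^\top)^{-1}$. These parameters lie in $\Theta$ for $\theta$ in a fixed small ball.

Draw $\theta$ uniformly from that ball and condition on $(v,w,\omega)$. Only one message varies with $\theta$, so the receiver has at most $2^{bT}$ possible outputs. For $\delta<1$, each output succeeds on a set of $\theta$ of diameter at most $C\sqrt\delta$. So (3) requires $3/4\le2^{bT}(C\delta)^{d/2}$, that is, $\delta\ge c\rho_3$. ∎

**Remark 1.** For $\sigma=0$, Assumption 2 is not needed and $\mathcal E_{\rm id}\asymp4^{-bT/d}$. The error floor in [1] is therefore not forced by the word-length. Step 2 uses only open-loop points, so $\rho_2$ remains even when the excitation law is known.

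Lemma 2 relies on $M$ being independent of the regressor $V$. With a single input, the channels can instead agree, without communicating, on a projection aligned with the excitation. Choosing high-energy data by their values is an idea from [8], where the choice is transmitted to the other party.

**Theorem 3 (single input).** Let $m=1$, and restrict (3) to the open-loop points of $\Theta$. Put $\Lambda=\ln(T/\sigma)$. There is a constant $T_0$ such that, if $b\ge1$, $\sigma>0$, $T\ge T_0$ and $\min\{T,\sigma^{-2}\}\ge\Lambda^{8n+8}$, then $\mathcal E_{\rm id}\asymp\sigma^2/T$.

*Proof.* The lower bound is in Step 2 above. For the upper bound, let $\zeta_k=e^{2\pi\mathrm ik/T}$, and write $y[k]=T^{-1/2}\sum_{t<T}\zeta_k^{-t}y_t$ for any sequence $y$. Put $x_t^+=x_{t+1}$ and $D_k=(\zeta_kI-A)^{-1}$. Since $x^+[k]=\zeta_k(x[k]+x_T/\sqrt T)$,

$$x^+[k]=Gz[k]+\sigma w[k],\qquad x[k]=D_k\big(Bu[k]+\sigma w[k]-\zeta_kx_T/\sqrt T\big). \tag{9}$$

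For $1\le k<T/2$, the $u[k]$ and $w[k]$ are independent standard complex Gaussians.

**Encoding.** Let $\ell=\lceil20\Lambda\rceil$ and $N=\lfloor(T-1)/(2\ell)\rfloor$. Divide $1,\dots,N\ell$ into $N$ groups of $\ell$ consecutive indices, and let $k'$ be the first index in the group of $k$. Define

$$a_k(y)=\operatorname{Re}\big(y[k]\,y[k']^*\big),\qquad c_k=\operatorname{sign}a_k(u),\qquad \bar y_j=\ell^{-1/2}\sum_{k\in\text{group }j}c_k\,y[k].$$

The input channel sends all $c_k$ and all $\bar u_j$. State channel $i$, with sequence $x^i$, sends one flag per group, using a threshold $\kappa=C_2\Lambda^{-4n-3}$.

- If $|a_k(x^i)|>\kappa$ throughout the group, it uses $\operatorname{sign}a_k(x^i)$ in place of $c_k$ and sends its coordinates of $\bar x_j$ and $\bar x_j^+$.
- Otherwise it sends its coordinates of all $x[k]$ and $x^+[k]$ in the group. We call such a group *raw*.

Real numbers are rounded to accuracy $\sigma/T$ in $[-T,T]$, at a cost of at most $4\Lambda$ bits each.

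**Agreement.** Let $\Omega$ be the event that $\|x_T\|$ and all $|u[k]|$ and $\|w[k]\|$ are at most $C\sqrt\Lambda$. It has probability at least $0.99$. Put $H_k=e_i^\top D_kB$. On $\Omega$, (9) gives

$$|x^i[k]-H_{k'}u[k]|\le C\sqrt\Lambda\,(\sigma+T^{-1/2}+\ell/T)\le C\Lambda^{-4n-7/2}. \tag{10}$$

For large $C_2$, it follows that $\big|a_k(x^i)-|H_{k'}|^2a_k(u)\big|\le\kappa$. So every sign that a state channel uses is correct. The receiver knows the $c_k$ and forms the sums for raw groups itself. It thus obtains all $\bar z_j$ and $\bar x_j^+$.

**Bit count.** The input channel uses at most $0.7T$ bits. A state channel uses at most $0.45T$ bits, plus $16\Lambda\ell$ per raw group.

The numerator $p$ of $e_i^\top(\zeta I-A)^{-1}B$ has degree below $n$. Controllability and compactness give $\max_{|\zeta|=1}|p|\ge c$. On the unit circle,

$$|p(\zeta)|\ge c\prod_{p(r)=0}\frac{|\zeta-r|}{1+|r|}.$$

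Therefore $|H_{k'}|\ge c\Lambda^{-2n}$ unless $\zeta_{k'}$ is within $\Lambda^{-2}$ of a root. This exception covers at most $CN\Lambda^{-2}$ groups.

On $\Omega$, any other group is raw only if some $|a_k(u)|\le C\Lambda^{-3}$. Each $a_k(u)$ has a bounded density, Laplace or exponential, so this has probability at most $C\Lambda^{-2}$. The expected raw cost on $\Omega$ is thus at most $CT/\Lambda$. For large $T_0$, Markov's inequality shows that $\Omega$ holds and all messages fit in $T$ bits with probability at least $0.98$.

**Estimation.** By (9), $\bar x_j^+=G\bar z_j+\sigma\bar w_j$. Real least squares on these equations has error

$$\sigma\Big(\operatorname{Re}\sum_j\bar w_j\bar z_j^*\Big)\Gamma^{-1},\qquad\Gamma=\operatorname{Re}\sum_j\bar z_j\bar z_j^*.$$

We have $\sqrt\ell\,|\bar u_j|\ge\sum_{k\ne k'}|a_k(u)|/|u[k']|$, a sum of $\ell-1$ independent half-normal variables. For small $c$, it falls below $c\ell$ with probability at most $e^{-\ell/2}$. Hence all $|\bar u_j|^2\ge c\ell$ with probability $0.99$.

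By (10), $\bar z_j=f_j\bar u_j+O(1)$, where $f_j=(D_{k'}B,1)$. By Parseval's identity, the Riemann sum $N^{-1}\operatorname{Re}\sum_jf_jf_j^*$ is within $O(1/N)$ of the value of $\Sigma$ at $\sigma=0$. Thus $\Gamma\succeq cTI$ for large $T_0$.

Now split $\bar z_j$ into the contributions of $u$, $w$ and $x_T$ in (9). We bound their shares of $\operatorname{Re}\sum_j\bar w_j\bar z_j^*$.

- Given $u$, the $\bar w_j$ are independent standard complex Gaussians. The first share has second moment at most $CN\ell\le CT$.
- Given $u$, the second share has variance at most $CN$ and mean $\sigma\ell^{-1}\operatorname{Re}\sum_{k\le N\ell}[D_k^*,0]$. This mean is $O(1)$, because $\int_0^\pi\operatorname{Re}(e^{\mathrm i\psi}I-A)^{-1}d\psi=0$.
- The third share has expected norm at most $CN\sqrt{\ell/T}\le C\sqrt T$.

The error is therefore at most $C\sigma/\sqrt T$ with probability $0.9$. Rounding perturbs the data matrices by $O(\sigma/\sqrt T)$ in Frobenius norm. Their norms are $O(\sqrt T)$ with probability $0.99$, so rounding adds only $O(\sigma/T)$ to the error. ∎

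## IV. Cost of Model Predictive Control under Identification Error

After learning, the controller regulates the noise-free plant with exact state measurements, as in [1]. It starts from a fresh state $\chi\sim\mathcal N(0,I)$. For known $Q,R\succ0$, a causal policy $\pi$ has cost

$$J(\pi)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),$$

with the training data held fixed. Define $\mathcal E_{\rm mpc}$ by (3), with $J(\pi)-\min J$ in place of $\|\hat G-G\|^2$. The receiver may output any causal policy, including constrained or adaptive MPC.

The optimal gain $K$, the Riccati solution $P$ and the closed-loop matrix $\Xi=A+BK$ satisfy

$$P=Q+K^\top RK+\Xi^\top P\Xi,\qquad RK+B^\top P\Xi=0. \tag{11}$$

In particular, $A=(I+BR^{-1}B^\top P)\Xi$. Both $P$ and $K$ are real-analytic on the set of stabilizable pairs [17]. Unconstrained MPC with model $\hat G$, terminal weight $P(\hat G)$ and any horizon applies $u=K(\hat G)x$.

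**Theorem 4.** If $n,m\ge2$, all statements of Theorem 2 hold for $\mathcal E_{\rm mpc}$. Under the hypotheses of Theorem 3, $\mathcal E_{\rm mpc}\asymp\sigma^2/T$. The MPC just described attains the upper bounds.

*Proof.* **Upper bounds.** For a stabilizing gain $K'$, completing the square gives

$$J(K')-\min J=\sum_t\mathbb E\,\|(R+B^\top PB)^{1/2}(K'-K)x_t\|^2.$$

By compactness, for $K'=K(\hat G)$ this is at most $C\|\hat G-G\|^2$ whenever $\|\hat G-G\|\le c$; compare [18]. Theorems 2 and 3 now apply.

**Reduction to estimating $K$.** Let $u_0$ be the first action of $\pi$. We may assume that it is square integrable, since the cost is otherwise infinite. Put $\hat K=\mathbb E[u_0\chi^\top]$, which is a function of the receiver's data. Bellman's equation and Bessel's inequality give

$$J(\pi)-\min J\ge\lambda_{\min}(R)\,\mathbb E\|u_0-K\chi\|^2\ge\lambda_{\min}(R)\,\|\hat K-K\|^2.$$

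It remains to show that the families in Steps 2 and 3 of Theorem 2 separate gains at least in proportion to plants.

**The family in Step 2.** Replace $A$ by $A+aI$, with $a$ small, so that it is invertible. This preserves all spans of the form $\operatorname{span}\{A^ty\}$, and hence Assumption 2 and (5). We claim that, for any unit vectors $g,q'$, the gain is not constant along $B+\tau gq'^\top$, $\tau\in\mathbb R$.

Since $A$ is stable, $\Xi^\top Q\Xi\preceq P\preceq\sum_t(A^t)^\top QA^t$, so $\Xi$ is bounded in $\tau$. A constant $K$ would then satisfy $q'^\top K=0$, making $\Xi$ and $P$ constant. The second equation in (11) would give $g^\top P\Xi=0$. This is impossible, because $P$ and $\Xi$ are invertible.

By analyticity, $\partial_\tau K\ne0$ at some arbitrarily small $\tau$. Move the base point there, which again preserves Assumption 2 and (5). After shrinking $\beta_0$,

$$\|K(A,B_{\beta,\tau})-K(A,B_{\beta,0})\|\ge c|\tau|\qquad\text{for }|\beta|,|\tau|\le\beta_0.$$

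Step 2 therefore applies to $K$. Its bound $c\rho_1$ uses only $\beta=0$ and arbitrary $g,q'$, so it needs neither Assumption 2 nor $m\ge2$.

**The family in Step 3.** It suffices to choose the base point so that $\theta\mapsto K(G_\theta)$, with $G_\theta$ as in (8), has injective derivative at $0$. The minors of this derivative are analytic on the connected set of pairs with $A$ stable. One example of injectivity therefore gives a dense set of such pairs.

Suppose that the derivative vanishes in direction $\theta=(\theta_x,\theta_u)\ne0$. Put

$$f=\theta_x+K^\top\theta_u,\qquad y=\Xi^\top P\bar g,\qquad p=B^\top P\bar g.$$

Differentiating (11) gives

$$\theta_uy^\top+pf^\top+B^\top\dot P\,\Xi=0,\qquad\dot P=\sum_{t\ge0}(\Xi^t)^\top(fy^\top+yf^\top)\Xi^t. \tag{12}$$

Since $n,m\ge2$, we can choose $B$ of rank at least two with $\bar g\ne0$. We can then choose an invertible $\Xi_0$ such that, for $y_0=\Xi_0^\top Q\bar g$, the vectors $B^\top y_0$ and $p_0=B^\top Q\bar g$ are linearly independent. Then $y_0$ and $Q\bar g$ are independent, and hence so are $\Xi_0^\top y_0$ and $y_0$.

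Set $A=a(I+BR^{-1}B^\top Q)\Xi_0$ and let $a\downarrow0$. Then $P\to Q$, $\Xi/a\to\Xi_0$, $y/a\to y_0$ and $p\to p_0$. Suppose that (12) has a nonzero solution for every small $a$. If $f=0$, then (12) gives $\theta=0$, so we may normalize $\|f\|=1$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $y^\perp$ and $p^\perp$, with limits $\Pi_0$ and $\Pi_0'$. Multiplying the first equation of (12) on the right by $\Pi$ shows that $\Pi f=O(a^2)$. Along a subsequence, therefore, $f\to\pm y_0/\|y_0\|$. Multiplying also on the left by $\Pi'$ gives $\Pi'B^\top\dot P\,\Xi\,\Pi=0$. Divide by $a^2$ and pass to the limit:

$$(\Pi_0'B^\top y_0)(\Pi_0\Xi_0^\top y_0)^\top=0.$$

Both factors are nonzero by construction, which is a contradiction. The derivative is thus injective for some $a$, and Step 3 applies to $K$. ∎

## V. Examples

The following analytical examples show which uncertainty sets are covered.

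### A. Norm-Bounded Plants

Let $m\ge2$, and define $\Theta$ by

$$\|A\|\le\tfrac12,\quad\|B\|\le1,\quad\|F\|\le\tfrac14,\quad\|L-I\|\le\tfrac12,\quad\sum_{t<n}A^tBB^\top(A^t)^\top\succeq\gamma I.$$

For small $\gamma>0$, the interior contains an open-loop plant that is controllable from its first input and has $Be_m=0$. Theorems 1 and 2 apply, and so does Theorem 4 when $n\ge2$. To leading order, each halving of $\sigma$ costs $\eta$ more bits per sample at efficiency $\eta$.

### B. Two Nominally Decoupled Loops

Let $\Theta$ be an arbitrarily small closed ball around $(\frac12I_2,I_2,0,I_2)$. Assumption 2 holds with $q=e_1$ and $q'=e_2$, so

$$\mathcal E_{\rm id}\asymp\mathcal E_{\rm mpc}\asymp\frac{\sigma^2}T\Big(1+\frac{\log_2(1/\sigma)}b\Big)+2^{-bT/2}.$$

If the loops were known not to interact, Theorem 3 would give $\sigma^2/T$ from one-bit open-loop data, in its range of $T$ and $\sigma$. In that range the logarithm is the price of a possible weak interaction.

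### C. Over-Actuated Plants

If $m\ge n+2$, the last $m-1$ columns of $B$ are dependent. Take a unit vector $q$ with $q_1=0$ and $Bq=0$, and take $q'=e_1$. Assumption 2 then holds for every $\Theta$ that satisfies Assumption 1, however small.

## VI. Conclusions

Under Assumptions 1 and 2, we determined the minimax cost of separate quantization for identification and, when $n,m\ge2$, for linear-quadratic control. A word-length of order $\log(1/\sigma)$ is necessary and sufficient to match unquantized data. With fewer bits, no coding improves on the order achieved by sending fewer samples more precisely. Single-input plants in open loop can do better.

One case remains open. For small neighborhoods of a generic plant with $2\le m\le n+1$, Assumption 2 can fail. Our upper and lower bounds then differ by the term $\rho_2$.
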